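\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{Persistent Layer Imbalance in ReLU Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow keeps the layers of a linear neural net in step: the Gram matrices of adjacent layers grow at the same rate. Basu, Mukherjee and Vasudevan conjectured that the upper layers of a ReLU classifier regain this symmetry late in training. Once the data are fitted both rates tend to zero, so the question is whether their difference is small compared with the growth itself. We show that it is not. For every two-class training set and every ReLU net with at least three weight layers, the top two layers stay unbalanced along every run that fits the data. Our lower bound depends only on a margin, and it is attained at every depth. We then show that, in tapered architectures with any number of classes, the data can prescribe the growth of all the layers. Take any net whose neurons are individually balanced and which leaves five neurons per hidden layer idle. A training set of polynomial size drives every successful run arbitrarily close to its direction, up to the order of the neurons. In particular, the singular values of different layers can be chosen independently, and all adjacent pairs can be almost maximally unbalanced at once.
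\end{abstract}

\section{Introduction}

Much of what is known about deep linear neural nets (LNNs) rests on one identity. Under gradient flow, the \textit{imbalance}
\begin{equation}
\Delta_l=W_{l+1}^TW_{l+1}-W_lW_l^T
\end{equation}
of adjacent weight matrices is constant \citep{arora,du}. As the weights grow, all layers therefore acquire the same normalised singular values. In a linear binary classifier they become aligned and of rank one \citep{ji19}. It is natural to ask how much of this survives a ReLU.

\citet{basu} observe that each sample separately respects a masked form of the identity, and that the symmetry is broken by samples with different activation patterns. They argue that these patterns should come to agree within a class in the upper layers. Their conjecture 4 states that $|\frac{d}{dt}\Delta_l|_F\to0$ late in training, for $l$ near the output.

The diagonal of $\Delta_l$ is conserved in ReLU nets too \citep{du}. \citet{le} extend this to blocks of neurons that share an activation pattern, deduce alignment for linear layers placed on top of a ReLU net, and show that the full matrix is not conserved in general. Conserved quantities have since been classified in many cases \citep{marcotte,lost}. Such results do not decide whether the layers balance \textit{asymptotically}, since a quantity can vary and still be negligible in the end.

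There is some evidence that upper layers do behave linearly. \citet{bantzis} show that deeper layers are closer to rank one in the optimal direction of escape from the origin. \citet{timor} prove that, for fixed data, very deep maximum-margin nets have small stable rank on average. The negative results we know of concern particular data. Examples are the two-sample, two-layer regression problems of \citet{timor}, and a two-sample interpolant with rank-two hidden layers in \citet{harzli}.

We give two results that limit any extension of the linear theory. Theorem \ref{thm:top} is a lower bound on the imbalance of the top two layers that holds for \textit{all} two-class data, widths and successful runs. Theorem \ref{thm:force} constructs training sets that steer \textit{every} successful run close to a prescribed net. Apart from a few idle neurons, that net need only satisfy the diagonal law.

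The second result uses an identifiability argument. Known results recover the weights of suitable deep ReLU nets from the function they compute \citep{phuong,bona,grillo}, or locally from finitely many of its values \citep{stock23}. \citet{carlini} extract weights from a decision boundary by adaptive label queries. Our layer-by-layer induction follows the pattern of \citet{bona}. What we need in addition is a fixed, small set of labelled points that controls all competing nets, including degenerate ones.

Section \ref{sec:top} fixes the setting and proves the lower bound. Section \ref{sec:force} builds the training sets. Section \ref{sec:example} solves an example that attains the lower bound, and section \ref{sec:concl} discusses what remains open.

\section{ReLU Neural Networks}\label{sec:top}

Let $\theta=(W_1,\dots,W_L)$ with $W_l\in\R^{n_l\times n_{l-1}}$ and $L\ge2$. Let $D$ be the number of weights, $\sigma(z)=z_+=\max(z,0)$, and
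\[
f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots).
\]
We write $|\cdot|$, $|\cdot|_F$ and $|\cdot|_2$ for the Euclidean, Frobenius and spectral norms.

There are $K\ge2$ classes and a softmax on linear logits.\footnote{The formula in \citet{basu} also places a ReLU mask on the logits. We use the usual unmasked output layer.} The softmax ignores the mean of the $K$ output rows. That mean is never updated and only adds a constant to $\Delta_{L-1}$, so we remove it. Thus $n_L=K-1$, and the logit of class $y$ is $u_yf_\theta(x)$. Here $u_1,\dots,u_K$ are the rows of a matrix whose columns form an orthonormal basis of $(1,\dots,1)^\perp$, so that $u_yu_{y'}^T=1_{y=y'}-1/K$. For $K=2$ the output is a scalar, we use labels $\pm1$, and the loss is the logistic loss of $\sqrt2\,yf_\theta(x)$.

A net \textit{fits} a training set $\{x_i,y_i\}_{i=1}^m$ if the correct logit is strictly the largest on every sample. Let $\mathcal L$ be the sum of the cross-entropy losses. A \textit{run} is a solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Statements about time derivatives hold for almost every $t$. A run is \textit{successful} if $\mathcal L<\log2$ at some time. Put $\rho=|\theta|/\sqrt L$, and call any limit point of $\theta/\rho$ a \textit{limit} of the run. We use the following known facts.

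\begin{itemize}
\item[(F1)] The diagonal of each $\Delta_l$ is constant along a run \citep{du}. This holds for the Clarke flow as well: gradients are orthogonal to the rescalings of a neuron, and this property passes to limits and convex hulls.
\item[(F2)] Along a successful run, $\rho\to\infty$ and $\min_{i,\,y\ne y_i}(u_{y_i}-u_y)f_\theta(x_i)/\rho^L$ has a positive limit \citep{lyu}.
\item[(F3)] If $K=2$, a successful run has a single limit $\bar\theta$ \citep{ji20}. It satisfies $\bar\theta=\sum_i\lambda_iy_i\xi_i$, where $\lambda_i\ge0$ and $\xi_i$ is a Clarke subgradient of $\theta\mapsto f_\theta(x_i)$ at $\bar\theta$ \citep{lyu}.
\end{itemize}

Call a net \textit{neuron-balanced} if every $\Delta_l$ has zero diagonal. Its layers then have equal Frobenius norms. Let $\B$ be the set of neuron-balanced nets for which this norm is $1$. By (F1) and (F2), every limit of a successful run lies in $\B$ and fits the data. On $\B$ we write
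\[
\delta_l=|\Delta_l|_F\in[0,\sqrt2].
\]
The upper bound holds because $\Delta_l$ is a difference of positive semidefinite matrices of trace $1$.

By (F1), all the $|W_l|_F^2$ grow at the common rate $\Gamma=\frac{d}{dt}\rho^2$. This is the scale against which the drift of $\Delta_l$ should be measured.

\begin{lemma}\label{lem:rate}
Along a successful run, $\Gamma$ is eventually positive and tends to $0$. Both $|\frac{d}{dt}(W_{l+1}^TW_{l+1})|_F$ and $|\frac{d}{dt}(W_lW_l^T)|_F$ are $\Theta(\Gamma)$. The relative drift
\[
R_l=\liminf_{T\to\infty}\frac{\int_0^T|\dot\Delta_l|_F\,dt}{\int_0^T\Gamma\,dt}
\]
is at least the minimum of $\delta_l$ over the limits of the run.
\end{lemma}

\begin{proof}
Let $p_{iy}$ be the softmax probabilities and $E=\sum_i\sum_{y\ne y_i}p_{iy}$. By Euler's identity and (F2),
\[
\Gamma=2\sum_i\sum_{y\ne y_i}p_{iy}(u_{y_i}-u_y)f_\theta(x_i)=\Theta(E\rho^L).
\]
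Also $E\le mKe^{-\gamma\rho^L}$ eventually, for some $\gamma>0$, so $\Gamma\to0$. Since $|\dot\theta|=O(E\rho^{L-1})$, the derivative of each Gram matrix has norm $O(\Gamma)$. Its trace is $\Gamma$, which gives the matching lower bound. Finally, the numerator in $R_l$ is at least $|\Delta_l(T)|_F-|\Delta_l(0)|_F$, and the denominator is $\rho(T)^2-\rho(0)^2$.
\end{proof}

So on successful runs the literal statement $|\dot\Delta_l|_F\to0$ is true at every layer, simply because growth slows down. For adjacent Gram matrices to grow at asymptotically the same rate, one needs $|\dot\Delta_l|_F=o(\Gamma)$, and hence $R_l=0$. With two classes and $L\ge3$, this always fails at the top of the net.

\begin{theorem}\label{thm:top}
Let $K=2$ and $L\ge3$, with any widths and any training set that contains both labels. Let $\bar\theta$ be the limit of a successful run, and let $h_i$ be the activation of its layer $L-2$ on $x_i$. Define the margin $\kappa=\min_iy_if_{\bar\theta}(x_i)/|h_i|$. Then $0<\kappa\le\frac12$ and
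\begin{equation}\label{eq:top}
R_{L-1}\;\ge\;\delta_{L-1}(\bar\theta)\;\ge\;\frac{1-\sqrt{1-4\kappa^2}}{\sqrt2}\;\ge\;\sqrt2\,\kappa^2 .
\end{equation}
\end{theorem}

Since $|h_i|\le|x_i|$, the margin $\kappa$ is at least the usual normalised margin $\min_iy_if_{\bar\theta}(x_i)/|x_i|$.

\begin{proof}
As $\bar\theta$ fits the data, each $h_i$ is non-zero and $\kappa>0$. As $L\ge3$, each $h_i$ is entrywise non-negative.

Let $w_j$ be the entries of $W_L$. By neuron balance, row $j$ of $W_{L-1}$ has norm $|w_j|$. Discard the neurons with $w_j=0$, and write the other rows as $w_jv_j^T$ with $|v_j|=1$. Put $\mu_j=w_j^2$, so that $\sum_j\mu_j=1$, and let $J_\pm=\{j:\pm w_j>0\}$. Then
\begin{align}
f_{\bar\theta}(x_i)&=\sum_{j\in J_+}\mu_j(v_j^Th_i)_+-\sum_{k\in J_-}\mu_k(-v_k^Th_i)_+,\label{eq:head}\\
\delta_{L-1}^2&=\sum_{j,k}\mu_j\mu_k(1-v_j^Tv_k)^2.\label{eq:delta}
\end{align}
Both $J_+$ and $J_-$ are non-empty, because the output takes both signs.

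Where $f_\theta(x_i)$ is differentiable in $\theta$, its gradient in row $j$ of $W_{L-1}$ is $w_js_{ij}h_i^T$. Here $s_{ij}\in[0,1]$, and $s_{ij}=0$ if the preactivation of neuron $j$ is negative. This form passes to limits and convex hulls. Hence (F3) gives
\begin{equation}\label{eq:kkt}
v_j=\sum_i\lambda_iy_is_{ij}h_i,\qquad s_{ij}\in[0,1],\qquad s_{ij}=0\ \text{ if }\ w_jv_j^Th_i<0 .
\end{equation}
The key point is that no neuron is strictly switched off on the whole opposite class:
\begin{equation}\label{eq:key}
\begin{aligned}
&\text{every $j\in J_+$ has a negative sample with $v_j^Th_i\ge0$,}\\
&\text{every $k\in J_-$ has a positive sample with $v_k^Th_i\le0$.}
\end{aligned}
\end{equation}
Suppose the first statement fails for $j$. Then only positive samples contribute to \eqref{eq:kkt}, so $v_j$ is entrywise non-negative. But then $v_j^Th_i\ge0$ for every sample, a contradiction. If the second statement fails for $k$, then $v_k$ is entrywise non-positive, which gives a contradiction in the same way.

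Let $\phi_{jk}$ be the angle between $v_j$ and $v_k$, and let $\psi_{jk}=\sin\min(\phi_{jk},\pi/2)$. If $|h|=1$ and $v_j^Th\ge0$, then $-v_k^Th\le\psi_{jk}$. This is trivial for $\phi_{jk}\ge\pi/2$, and otherwise
\[
-v_k^Th\le(v_j\cos\phi_{jk}-v_k)^Th\le\sin\phi_{jk}.
\]
Evaluating \eqref{eq:head} at the samples in \eqref{eq:key}, we obtain
\begin{equation}\label{eq:angles}
\sum_{k\in J_-}\mu_k\psi_{jk}\ge\kappa\quad(j\in J_+),\qquad
\sum_{j\in J_+}\mu_j\psi_{jk}\ge\kappa\quad(k\in J_-).
\end{equation}

Let $p$ and $q$ be the $\mu$-masses of $J_+$ and $J_-$. By the symmetry of \eqref{eq:angles} we may assume $q\le p$. Then $\kappa\le q\le\frac12$, and the mean of $\psi_{jk}$ over $J_+\times J_-$, with weights $\mu_j\mu_k/(pq)$, is at least $\kappa/q$.

Put $G(\psi)=1-\sqrt{1-\psi^2}$, so that $1-v_j^Tv_k\ge G(\psi_{jk})$. Both $G$ and $G^2$ are convex and increasing on $[0,1]$. As $G(0)=0$, convexity gives $G(2\kappa)\le2qG(\kappa/q)$. By \eqref{eq:delta} and Jensen's inequality,
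\[
\delta_{L-1}^2\ge2pq\,G(\kappa/q)^2\ge\frac{p}{2q}\,G(2\kappa)^2\ge\frac12G(2\kappa)^2 .
\]
Lemma \ref{lem:rate} and the bound $G(\psi)\ge\psi^2/2$ complete the proof.
\end{proof}

In an LNN, the spectral norms of adjacent layers stay a bounded distance apart. In a two-class ReLU net, the top two always separate.

\begin{corollary}\label{cor:spectral}
The limit in theorem \ref{thm:top} has $|W_{L-1}|_2^2\le1-\frac49\kappa^2$. In particular, its matrix $W_{L-1}$ never has rank one, and along the run
\[
|W_L(t)|_2-|W_{L-1}(t)|_2\ge\big(\tfrac29\kappa^2-o(1)\big)\rho(t)\to\infty .
\]
\end{corollary}

\begin{proof}
Let $z$ be a top right singular vector of $W_{L-1}$, and write $v_j=a_jz+r_j$ with $r_j\perp z$. Put $\tau^2=1-|W_{L-1}|_2^2=\sum_j\mu_j|r_j|^2$, so that $\sum_j\mu_j|r_j|\le\tau$. We must show $\tau\ge2\kappa/3$, and may assume $\tau<\kappa$.

Normalise each $h_i$ to unit length, and let $s_i=z^Th_i$. Replacing every $v_j$ by $a_jz$ changes \eqref{eq:head} by at most $\tau$. The new value is $As_i$ for $s_i\ge0$ and $Bs_i$ for $s_i\le0$, for two constants $A$ and $B$. It takes both signs on the data. After replacing $z$ by $-z$ if necessary, we therefore have
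\[
0<A\le\sum_{j\in J_+}\mu_j(a_j)_+,\qquad 0<B\le\sum_{k\in J_-}\mu_k(a_k)_+ .
\]
Positive samples have $s_i\ge(\kappa-\tau)/A$, and negative samples have $s_i\le-(\kappa-\tau)/B$. So \eqref{eq:key} forces $|r_j|\ge(a_j)_+(\kappa-\tau)/B$ on $J_+$ and $|r_k|\ge(a_k)_+(\kappa-\tau)/A$ on $J_-$. Summing with weights $\mu$,
\[
\tau\ge(\kappa-\tau)\Big(\frac AB+\frac BA\Big)\ge2(\kappa-\tau).
\]
The last claim follows because the limit has $|W_L|_2=1$.
\end{proof}

The condition $L\ge3$ is needed. For $L=2$ and the samples $x=y=\pm1$, the ray through $W_1^T=W_2=(1,-1)/\sqrt2$ carries a successful run with $\Delta_1=0$.

\section{Prescription of Layer Growth}\label{sec:force}

We now turn to the other layers, and allow any $K\ge2$. Call the architecture \textit{tapered} if $n_0\ge n_1$ and $n_l\ge n_{l+1}+5$ for $1\le l<L$. We assume this throughout the section. A \textit{target} is a net $\theta^*\in\B$ in which the last five neurons of each hidden layer are idle, meaning that all their weights are zero.

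We will give the idle neurons tiny weights that make every neuron visible on the decision boundary. Samples placed near that boundary will then determine the net up to rescaling, and neuron balance will fix the scales.

A \textit{rescaling} assigns a real number $s_a$ to each neuron $a$, with $s_a=0$ on inputs and outputs, and multiplies the weight from $a$ to $b$ by $e^{s_b-s_a}$. It does not change $f_\theta$. The squared norm of the rescaled net is convex in $s$, and its critical points are exactly the neuron-balanced rescalings. These therefore minimise the norm, as in \citet{stock19}. We need this operation to be continuous even at degenerate nets.

\begin{lemma}\label{lem:rescale}
If $\theta^\nu\to\theta\in\B$ and $\tilde\theta^\nu$ is a neuron-balanced rescaling of $\theta^\nu$, then $\tilde\theta^\nu\to\theta$.
\end{lemma}

\begin{proof}
Index the weights by edges $e=(a,b)$, and put $r_e=(\tilde\theta^\nu_e/\theta_e)^2$ when $\theta_e\ne0$. Neuron balance of $\theta$ gives $\sum_e\theta_e^2(s_b-s_a)=0$ for every $s$. Hence
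\[
\sum_{\theta_e\ne0}\theta_e^2\log r_e=\sum_{\theta_e\ne0}\theta_e^2\log\big((\theta^\nu_e/\theta_e)^2\big)=o(1).
\]
Since $|\tilde\theta^\nu|\le|\theta^\nu|$, it follows that
\[
\sum_{\theta_e\ne0}\theta_e^2(r_e-1-\log r_e)+\sum_{\theta_e=0}(\tilde\theta_e^\nu)^2=|\tilde\theta^\nu|^2-|\theta|^2+o(1)\le o(1).
\]
All terms on the left are non-negative. So each $r_e\to1$, and the remaining weights tend to $0$. Rescaling preserves signs, which gives the claim.
\end{proof}

Call a matrix $W$ \textit{robust} if, for every vector $z$ and every set $J$ of at most two column indices, $Wh=z$ has a solution that is zero on $J$ and strictly positive elsewhere. Put
\[
A_l=W_l\cdots W_1,\qquad\beta_l=(u_1-u_2)W_L\cdots W_{l+1}.
\]
Call a net \textit{rich} if $W_1$ has full row rank, $W_2,\dots,W_L$ are robust, and $\beta_1,\dots,\beta_{L-1}$ have no zero entries.

\begin{lemma}\label{lem:rich}
Every target is a limit of rich nets in $\B$.
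\end{lemma}

\begin{proof}
We build robust matrices from the polynomials that show cyclic polytopes to be neighbourly \citep{gale}. Fix $l\ge2$ and $n=n_l$. Let $\mathcal P\subset\R^{n+5}$ consist of the vectors $(\pi(1),\dots,\pi(n+5))$, where $\pi$ is a polynomial of degree at most $4$. The last five values determine $\pi$, so $\mathcal P=\ker[I\ \ C]$ for some $n\times5$ matrix $C$. No column of $C$ is zero, since a non-zero $\pi$ cannot have $n+4$ roots. Consider
\begin{equation}\label{eq:robust}
W_l=[\,B\ \ E\ \ \eta BC\,],
\end{equation}
where $B$ is an invertible $n\times n$ matrix, $E$ is arbitrary (possibly empty), and $\eta>0$.

We first check that $[I\ \ C]$ is robust. Its columns outside $J$ span $\R^n$. Otherwise a non-zero vector of $\mathcal P^\perp$ would be supported on $J$, whereas the values of $\pi$ on $J$ are unconstrained. So there is a solution vanishing on $J$. It becomes positive elsewhere once we add a large multiple of the kernel vector given by $\pi(t)=\prod_{j\in J}(t-j)^2$. Robustness is preserved by invertible left multiplication and by positive scaling of columns. It is also preserved by inserting columns: give those outside $J$ the coefficient $1$ and adjust $z$. Hence \eqref{eq:robust} is robust.

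The last five columns of $W_l^*$ vanish, so matrices of the form \eqref{eq:robust} come arbitrarily close to $W_l^*$. Choose them in the order $l=L,\dots,2$, starting from $\beta_L=u_1-u_2\ne0$. Each entry of $\beta_{l-1}=\beta_lW_l$ is a non-zero linear function of $(B,E)$, so a generic choice makes all entries non-zero. Finally, perturb $W_1^*$ to have full row rank. This gives rich nets converging to $\theta^*$.

In a rich net, every hidden neuron has a non-zero incoming weight and a non-zero outgoing weight. It therefore lies on a path of non-zero weights from an input to an output. On a sublevel set of the rescaled norm, the increments of $s$ along this path are bounded above and sum to zero. So $s$ is bounded there, and a neuron-balanced rescaling exists. It is still rich. By lemma \ref{lem:rescale}, these rescalings converge to $\theta^*$, and scalar factors tending to $1$ bring them into $\B$.
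\end{proof}

Next we show how a few labels reveal a piece of the decision boundary. For classes $y\ne y'$, write $g_\theta=(u_y-u_{y'})f_\theta$. Call a non-zero row vector $c$ a \textit{normal of $\theta$ at $x^*$} if there are points $x$ arbitrarily close to $x^*$ with the following properties: $cx=0$, and on a neighbourhood of $x$ the function $g_\theta$ is the linear form $c$, while the logits of $y$ and $y'$ exceed all others.

Given a sequence of nets $\theta^\nu$, call a vector $d$ \textit{flat at $x^*$} if there are $d^\nu\to d$ and a fixed ball about $x^*$ on which, for all large $\nu$, the function $g_{\theta^\nu}$ is constant along lines parallel to $d^\nu$.

\begin{lemma}\label{lem:probe}
Let $c$ be a normal of $\theta$ at $x^*$. There are training sets $T_\nu$ of size $O(DL\log D)$, all fitted by $\theta$, with the following property. If, along some subsequence, $\theta^\nu$ fits $T_\nu$ and $d$ is flat at $x^*$, then $cd=0$.
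\end{lemma}

\begin{proof}
Let $\hat c=c/|c|$. Choose points $x_\nu\to x^*$ as in the definition of a normal. Choose radii $r_\nu\to0$ so small that $\theta$ predicts $y$ on $Z_\nu^+$ and $y'$ on $Z_\nu^-$, where
\[
Z_\nu^\pm=\{x_\nu+\xi\pm s\hat c^T:\ c\xi=0,\ |\xi|<r_\nu,\ 0<s<r_\nu^2\}.
\]
As $\theta'$ ranges over the architecture, the sets $\{g_{\theta'}\le0\}$ form a class of VC dimension $O(DL\log D)$ \citep{bartlett}. The same holds for the sets $\{g_{\theta'}\ge0\}$. By the $\varepsilon$-net theorem \citep{blumer}, each cylinder $Z_\nu^\pm$ contains $O(DL\log D)$ points that meet every such set occupying a quarter or more of its volume. Let $T_\nu$ consist of these points, labelled by $\theta$. If $\theta^\nu$ fits $T_\nu$, then $g_{\theta^\nu}$ is positive on at least $3/4$ of $Z_\nu^+$ and negative on at least $3/4$ of $Z_\nu^-$.

Suppose $cd\ne0$. Translation by $r_\nu^2d^\nu/(\hat cd^\nu)$ moves a point by $r_\nu^2$ along $\hat c^T$ and by $O(r_\nu^2)=o(r_\nu)$ sideways. It therefore maps all but an $o(1)$ fraction of $Z_\nu^-$ into $Z_\nu^+$. By flatness it preserves $g_{\theta^\nu}$. So $g_{\theta^\nu}$ is negative on at least $3/4-o(1)$ of $Z_\nu^+$, a contradiction.
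\end{proof}

A neuron that is switched off creates a flat direction. In a rich net there are so few possible flat directions that each one identifies a neuron.

\begin{lemma}\label{lem:identify}
Let $\theta$ be rich. There are training sets $S_\nu$ of size $O(D^2L\log D)$, all fitted by $\theta$, with the following property. If $\theta^\nu$ fits $S_\nu$ for each $\nu$, then a subsequence converges to $\theta$ after permuting hidden neurons, rescaling, and multiplying $W_L^\nu$ by positive constants.
\end{lemma}

\begin{proof}
\textit{The training sets.} Let $O_l$ be the open set of inputs $x$ with $A_kx>0$ entrywise for all $1\le k<l$. On $O_l$, the preactivation of layer $l$ is $A_lx$. Induction on $l$, using robustness with $J=\emptyset$, gives $A_l(O_l)=\R^{n_l}$.

Fix a hidden layer $l$ and a set $J$ of at most two of its neurons. Let $H_J$ be the set of activations $h\in\R^{n_l}$ such that $h$ is zero on $J$ and positive elsewhere, all later hidden preactivations are positive, and the output is a positive multiple of $(u_1+u_2)^T$. Applying robustness from the output downwards shows that $H_J$ is non-empty. At such an output, classes $1$ and $2$ tie and beat all others. So if $x\in O_l$ and $z=A_lx$ is negative on $J$ with $\sigma(z)\in H_J$, then
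\[
c_J=\sum_{j\notin J}\beta_{l,j}\,e_j^TA_l
\]
is a normal at $x$ for the classes $1$ and $2$.

For each neuron $j$, choose $h^j\in H_{\{j\}}$ and points $p_j,q_j\in O_l$ with
\[
A_lp_j=-e_j,\qquad A_lq_j=h^j .
\]
Since $A_l$ is onto and $O_l$ is open, small changes of these preactivations are realised by nearby inputs. Taking $z=-e_j+\eta(h-e_k)$ with $h\in H_{\{j,k\}}$ and $\eta\downarrow0$ shows that $c_{\{j,k\}}$ is a normal at $p_j$ for every $k$, including $k=j$. Taking $z=h^j-\eta e_j$, and then $z=h^j+\eta h$ with $h\in H_\emptyset$, shows that $c_{\{j\}}$ and $c_\emptyset$ are normals at $q_j$.

For each pair of classes $y\ne y'$, also choose a point of $O_L$ with output $(u_y+u_{y'})^T$. There $(u_y-u_{y'})A_L$ is a normal for that pair. In total we have listed $\sum_{l=1}^{L-1}(n_l^2+2n_l)+\binom K2=O(D)$ normals. Let $S_\nu$ be the union of their sets $T_\nu$, together with one sample $x_0\in O_L$ of class $1$ with $A_Lx_0=u_1^T$.

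Let $\theta^\nu$ fit $S_\nu$. We pass to subsequences freely. We have $c_{\{j\}}-c_{\{j,k\}}=\beta_{l,k}e_k^TA_l$ for $k\ne j$, and $c_\emptyset-c_{\{j\}}=\beta_{l,j}e_j^TA_l$. So lemma \ref{lem:probe} gives, for each hidden layer $l$:
\begin{itemize}
\item[(a)] if $d$ is flat at $p_j$, then $A_ld$ is a multiple of $e_j$;
\item[(b)] if $d$ is flat at $q_j$, then $(A_ld)_j=0$ and $\beta_lA_ld=0$.
\end{itemize}

\textit{Hidden layers.} Write $A_k^\nu=W_k^\nu\cdots W_1^\nu$, and suppose $A_k^\nu\to A_k$ for all $k<l$. On fixed small balls about the points $p_j$ and $q_j$, all neurons of $\theta^\nu$ below layer $l$ are eventually active. On these balls, the output of $\theta^\nu$ depends on $x$ only through $\sigma(A_l^\nu x)$.

We may assume that the subspaces $\ker A_l^\nu$ have constant dimension and converge. Every vector in their limit is flat at every $q_j$, so it lies in $\ker A_l$ by (b). But $\dim\ker A_l^\nu\ge n_0-n_l=\dim\ker A_l$. Hence $A_l^\nu$ has full row rank, and its row space converges to that of $A_l$.

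Let $a_i^\nu$ be row $i$ of $A_l^\nu$, normalised to unit length. Let $d_i^\nu$ be a unit vector orthogonal to $\ker A_l^\nu$ and to all the other rows. Pass to limits $a_i$ and $d_i$. By convergence of the row spaces, $a_i=\alpha A_l$ for a non-zero row vector $\alpha$, and $A_ld_i\ne0$.

Suppose $a_ix^*<0$ at one of the points $x^*=p_j$ or $q_j$. Then neuron $i$ of $\theta^\nu$ is eventually off on a fixed ball about $x^*$. Moving along $d_i^\nu$ changes no other neuron of the layer, so $d_i$ is flat at $x^*$. We use this three times.
\begin{enumerate}
\item Suppose $\alpha\le0$ entrywise, and pick $k$ with $\alpha_k<0$. Then $a_iq_j=\alpha h^j<0$ for all $j\ne k$. By (b), $A_ld_i$ is a multiple of $e_k$ annihilated by $\beta_l$. So it is zero, which is impossible.
\item Hence $\alpha_j>0$ for some $j$. Then $a_ip_j<0$, and by (a), $A_ld_i$ is a non-zero multiple of $e_j$. In particular, no other entry of $\alpha$ is positive.
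\item If another entry of $\alpha$ were negative, then $a_iq_j<0$. By (b) we would have $(A_ld_i)_j=0$, which is again impossible.
\end{enumerate}
So $a_i$ is a positive multiple of row $j=j(i)$ of $A_l$, and $A_ld_i$ is a non-zero multiple of $e_{j(i)}$. For $i'\ne i$ we have $a_{i'}d_i=0$, and hence $j(i')\ne j(i)$. After permuting and rescaling the neurons of layer $l$, we get $A_l^\nu\to A_l$. The lower layers are unaffected, so the induction continues.

\textit{Output layer.} Now $f_{\theta^\nu}(x)=A_L^\nu x$ near the chosen points of $O_L$, for large $\nu$. As $x_0$ is fitted, $A_L^\nu\ne0$. Scale $W_L^\nu$ so that $|A_L^\nu|_F=|A_L|_F$, and let $A_L^\nu\to A'$.

If $(u_y-u_{y'})A'\ne0$, then every vector it annihilates is a limit of vectors annihilated by $(u_y-u_{y'})A_L^\nu$. Such a vector is flat at the point chosen for $y,y'$. By lemma \ref{lem:probe}, in all cases
\[
(u_y-u_{y'})A'=\alpha_{yy'}(u_y-u_{y'})A_L
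\]
for some scalar $\alpha_{yy'}$. For three distinct classes, $(u_y-u_{y'})A_L$ and $(u_{y'}-u_{y''})A_L$ are independent and sum to $(u_y-u_{y''})A_L$. So all these scalars are equal, and $A'=\pm A_L$. The sample $x_0$ rules out the minus sign.

Finally, each $A_{l-1}$ has full row rank. Continuity of the pseudoinverse at such matrices gives $W_l^\nu=A_l^\nu(A_{l-1}^\nu)^\dagger\to W_l$ for $l\ge2$, and $W_1^\nu=A_1^\nu\to W_1$.
\end{proof}

\begin{theorem}\label{thm:force}
Take a tapered architecture with any $L\ge2$ and $K\ge2$, a target $\theta^*$, and $\epsilon>0$. There is a training set of size $O(D^2L\log D)$, with an absolute implied constant, such that:
\begin{itemize}
\item[(i)] all runs from some non-empty open set of initialisations are successful;
\item[(ii)] every net in $\B$ that fits the set is within $\epsilon$ of $\theta^*$, up to a permutation of hidden neurons.
\end{itemize}
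In particular, (ii) applies to every limit of every successful run, whatever its initialisation.
\end{theorem}

\begin{proof}
By lemma \ref{lem:rich}, choose a rich $\theta\in\B$ within $\epsilon/2$ of $\theta^*$. Take its sets $S_\nu$ from lemma \ref{lem:identify}. For each $\nu$, a large multiple of $\theta$ has $\mathcal L<\log2$ on $S_\nu$. This is an open condition, which gives (i).

Suppose (ii) fails for every $S_\nu$. Then there are nets $\theta^\nu\in\B$ that fit $S_\nu$ and are at distance at least $\epsilon/2$ from every permutation of $\theta$. Up to a rescaling, multiplying $W_L$ by $b^L$ is the same as multiplying all weights by $b$. So lemma \ref{lem:identify} gives a subsequence, permutations $\Pi_\nu$ and scalars $b_\nu>0$ such that $b_\nu\Pi_\nu\theta^\nu$ is a rescaling of a net converging to $\theta$. The nets $b_\nu\Pi_\nu\theta^\nu$ are neuron-balanced, so they converge to $\theta$ by lemma \ref{lem:rescale}. Comparing norms gives $b_\nu\to1$. Hence $\Pi_\nu\theta^\nu\to\theta$, a contradiction.
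\end{proof}

A maximum-margin net minimises the norm among its rescalings, so a multiple of it lies in $\B$. Part (ii) therefore describes the global optimum as well. Suitable targets now show that the symmetry of LNNs can fail at all layers together.

\begin{corollary}\label{cor:profile}
Suppose also that $n_{L-1}\ge7$. For any $\delta_1^*,\dots,\delta_{L-1}^*\in[0,\sqrt2]$ and $\epsilon>0$, the training set can be chosen so that every limit of every successful run has $|\delta_l-\delta_l^*|\le\epsilon$ for all $l$. In particular, one can force $R_l\ge\sqrt2-\epsilon$ at every layer.
\end{corollary}

\begin{proof}
Take $W_l^*=a_lb_{l-1}^T$, where $b_0$ and $a_L$ are unit vectors and, for $1\le l<L$,
\[
a_l=(\cos\phi_l,\ \sin\phi_l,0,\dots,0)^T,\qquad b_l=(\cos\phi_l,\,-\sin\phi_l,0,\dots,0)^T.
\]
Then $\Delta_l=b_lb_l^T-a_la_l^T$ has zero diagonal and norm $\sqrt2\,|\sin2\phi_l|$. Apply theorem \ref{thm:force} and lemma \ref{lem:rate}.
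\end{proof}

\begin{corollary}\label{cor:spectra}
Choose any $n_l-5$ singular values for each layer $l<L$, and any $K-1$ for layer $L$, with squares summing to $1$ in each layer. Pad these lists with zeros. The training set can be chosen so that every limit of every successful run has these singular values to within $\epsilon$.
\end{corollary}

\begin{proof}
Work on the neurons that are not idle, and let $\Sigma_l$ be the rectangular diagonal matrix of the chosen values. By the Schur--Horn theorem, every symmetric matrix is orthogonally similar to one with constant diagonal. So there are orthogonal $U_l,V_l$ for which $W_l^*=U_l\Sigma_lV_l^T$ has rows of equal norm and columns of equal norm. Each of these neurons in hidden layer $l$ then has incoming and outgoing squared norm $1/(n_l-5)$. Hence $\theta^*$ is a target.
\end{proof}

For example, layers of nearly rank one can alternate with layers of nearly flat spectrum. This is consistent with the low-rank bound of \citet{timor}, because our data depend on the depth.

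\begin{corollary}\label{cor:wide}
Add any number of neurons to the hidden layers $2,\dots,L-1$ of a tapered architecture, and pad $\theta^*$ with zeros. On the training set of theorem \ref{thm:force}, a Gaussian initialisation leads with positive probability to a successful run whose limits are within $\epsilon$ of $\theta^*$, up to permutation.
\end{corollary}

\begin{proof}
Consider the open set on which the original weights satisfy (i) and all weights entering the new neurons are negative. The new neurons receive non-negative inputs, so they output zero throughout this set. Their incoming and outgoing weights never change, and vanish after division by $\rho$. The other weights follow a run of the tapered net.
\end{proof}

This covers the architecture with equal hidden widths used for MNIST by \citet{basu}, although the data are of course different.

Some restriction on targets is necessary. Suppose $L\ge3$ and all entries of $W_2^*$ are positive. Near this direction, the second ReLU acts as the identity, so $\Delta_2$ is conserved as in an LNN. A successful run that stays there has $\delta_2=0$ in the limit, whatever the value of $\delta_2(\theta^*)$.

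\section{An Exactly Solvable Example}\label{sec:example}

We now exhibit runs that attain the bound of theorem \ref{thm:top}. Their imbalance lies entirely in the top pair of layers, where the conjecture expects it to be smallest.

\begin{theorem}\label{thm:sharp}
For every $L\ge3$ and $\kappa\in(0,\frac12)$, there are two samples and a successful run of a width-two net whose limit has margin $\kappa$ and
\[
\delta_1=\dots=\delta_{L-2}=0,\qquad R_{L-1}=\delta_{L-1}=\frac{1-\sqrt{1-4\kappa^2}}{\sqrt2}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=sc$, where $s=\sin\omega$, $c=\cos\omega$ and $0<\omega<\pi/4$. Put
\[
e=\frac{(1,1)^T}{\sqrt2},\quad v=\frac{(1,-1)^T}{\sqrt2},\quad M=s\,ee^T+c\,vv^T,\quad h_\pm=ce\pm sv,\quad v_\pm=cv\pm se .
\]
Define $\bar\theta$ by
\[
W_1=\dots=W_{L-2}=M,\qquad W_{L-1}=\frac1{\sqrt2}\begin{pmatrix}v_+^T\\-v_-^T\end{pmatrix},\qquad W_L=v^T .
\]
The samples are $x_\pm=M^{-(L-2)}h_\pm$, with labels $\pm1$. Since $c>s$, the vectors $M^{-k}h_\pm=cs^{-k}e\pm sc^{-k}v$ are entrywise positive for all $k\ge0$. So layer $L-2$ outputs the unit vectors $h_\pm$. The next preactivations are $(\sqrt2\kappa,0)^T$ and $(0,\sqrt2\kappa)^T$, and $f_{\bar\theta}(x_\pm)=\pm\kappa$.

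Use the slope $\zeta=\cos2\omega\in(0,1)$ at both vanishing preactivations. This yields a Clarke subgradient of the loss: perturbing the two rows of $W_{L-1}$ separately realises all four sign patterns, and the gradient is affine in the pair of slopes. Let $\xi_\pm$ be the resulting subgradients of $f_\theta(x_\pm)$. We claim that $\xi_+-\xi_-=2\kappa\bar\theta$.

For $W_L$ this is immediate. For the rows of $W_{L-1}$ it follows from
\[
h_+-\zeta h_-=2\kappa v_+,\qquad\zeta h_+-h_-=2\kappa v_- .
\]
The vectors backpropagated to layer $L-2$ are $b_\pm=\frac12(v_\pm+\zeta v_\mp)=c^3v\pm s^3e$. They satisfy $b_+h_+^T-b_-h_-^T=2\kappa M^2$. So the component for $W_{L-2-k}$ is $M^k(2\kappa M^2)M^{-k-1}=2\kappa M$, which proves the claim.

The two samples have equal margins. With $\ell(q)=\log(1+e^{-\sqrt2q})$, it follows that $\theta(t)=\rho(t)\bar\theta$ is a run when
\[
\dot\rho=2\kappa\,\rho^{L-1}\,|\ell'(\kappa\rho^L)| .
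\]
For any $\rho(0)>0$ we have $\rho\to\infty$, so the run is successful. Along this ray, $|\dot\Delta_l|_F=\delta_l\Gamma$ at all times. Since $W_{L-1}^TW_{L-1}=M^2$, we have $\delta_l=0$ for $l\le L-2$. Finally, \eqref{eq:delta} gives $\delta_{L-1}=(1-v_+^Tv_-)/\sqrt2$, and $v_+^Tv_-=\cos2\omega=\sqrt{1-4\kappa^2}$.
\end{proof}

In this example $1-|W_{L-1}|_2^2=s^2\le2\kappa^2$, so corollary \ref{cor:spectral} is also sharp up to a constant factor.

\section{Discussion and Conclusion}\label{sec:concl}

We have examined how far the equal growth of layers in linear nets extends to bias-free ReLU classifiers that fit their data. The conjecture of \citet{basu} holds on such runs in its literal form, because all growth rates vanish. It is false when the drift is compared with the growth. With two classes and at least three layers, the top pair never balances, and \eqref{eq:top} is the best possible bound in terms of the margin $\kappa$. Agreement of activation patterns within each class does not help, because the obstruction \eqref{eq:key} comes from the opposite class.

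In tapered architectures, a small training set can impose any profile of imbalance, and essentially any list of layer spectra, on all successful runs. A positive theory of layer alignment in ReLU nets must therefore make assumptions about the data. Our training sets lie very close to the decision boundary, so a lower bound on the margin is a natural candidate.

Three questions remain. Theorem \ref{thm:top} is proved only for two classes. Theorem \ref{thm:force} controls every successful run, but shows only that a random initialisation succeeds with positive probability. We have also not treated runs that never fit the data.

\end{document}
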